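# Instance-Optimal Learning from Biased Training Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training data come from $K$ sources with known biasing functions, one may reweight them by Vardi's procedure and minimize the resulting empirical risk. Existing guarantees for this method are asymptotic, or require the sources to overlap substantially. This article asks whether the method can fail on a problem that the data suffice to solve. We prove that, with probability $1-\delta$, the debiased estimate of a given risk equals its exact value under a target distribution whose sources lie within total squared Hellinger distance $C(K+\log(1/\delta))$ of the true ones. The constant is universal, and no overlap, boundedness, curvature or sample size condition is needed. Hence, when $\log(1/\delta)\ge K$ and each sample has at least $\log(1/\delta)$ observations, the method needs on every instance at most a constant factor more data than the best two-point tests. A uniform version covers Empirical Risk Minimization. The term $K$ cannot be reduced for Vardi's procedure, and no estimator reduces it by more than a factor of order $\log K$.

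## 1. Introduction

In statistical learning, one seeks a decision rule $\theta\in\Theta$ with small risk $L_P(\theta)=\mathbb E_P[\psi(Z,\theta)]$, where $\psi$ is a loss and $P$ an unknown distribution. Empirical Risk Minimization (ERM) replaces $P$ with the empirical distribution of an i.i.d. sample. Often, however, the data are assembled from $K$ sources, the $k$-th providing $n_k$ observations from $dP_k\propto\omega_k\,dP$. The functions $\omega_k$ are known, but the normalizing constants are not. Vardi [17] showed how to estimate $P$ by reweighting the pooled sample. Clémençon and Laforgue [2] proposed to minimize the risk under this estimate, a method we call *debiased ERM*.

Gill, Vardi and Wellner [7] proved that Vardi's estimator is asymptotically efficient when the model is fixed and the overlap graph of the sources is connected. The same estimator appears in Monte Carlo integration as reverse logistic regression [6] and as MBAR [14], with an asymptotic error analysis in [11]. The finite-sample bounds of [2] have order $n^{-1/2}$, where $n=\sum_kn_k$. They require bounded biasing functions, and lower bounds on their positive values, on the overlaps, on the sample proportions and on a Hessian eigenvalue. Their constants grow at least doubly exponentially with $K$. More recently, [10] obtained minimax sample complexities for learning a distribution on a finite set from conditional samples, and [8] studied minimax data collection from biased sources under a budget.

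These results do not say what happens on a given instance at a given sample size. Poor overlap makes some risks impossible to estimate and leaves others easy. Since Vardi's weights solve one nonlinear system coupling all sources, a badly determined normalizing constant might spoil even the easy ones. We therefore ask: *does debiased ERM only make errors that the data cannot rule out?*

We answer positively, up to a price of order $K$. Let $\mathcal B(s)$ be the set of targets $Q$ such that $\sum_kn_kH^2(P_k,Q_k)\le s$, where $H$ is the Hellinger distance. For every model and every integrable $f$, the debiased distribution $\widetilde P_n$ satisfies, with probability at least $1-e^{-t}$,
$$\widetilde P_nf\in\big\{Qf:\ Q\in\mathcal B\big(C(K+t)\big)\big\}.$$
The constant $C$ is universal, and no logarithm of $n$ or $K$ appears. The result holds even when Vardi's system has no solution, as it only requires an approximate minimizer of the associated convex criterion.

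The benchmark is the Hellinger modulus of continuity of Donoho and Liu [5]. Its worst-case value is attainable for linear functionals over convex models, by estimators designed for the functional at hand [5, 9]. Instance-dependent bounds without overlap are obtained in [13] for off-policy estimation over convex classes. Our model is not convex in general, and in nonconvex models two-point rates may be unattainable [3]. Moreover, a single set of weights must serve here for all functionals and confidence levels. Generic results on logistic regression do not give our bound either, since its log-likelihood ratio can be of order $d\log(en/d)$ in dimension $d$ [1].

Section 2 presents the model and the benchmark. Section 3 states the main results, and Section 4 makes them explicit on examples. Technical proofs are collected in the Appendix.

## 2. Background and Preliminaries

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\mu f=\int f\,d\mu$. For finite measures, $H^2(\mu,R)=\int(\sqrt{d\mu}-\sqrt{dR})^2$. For probability measures, $H$ bounds the total variation distance. If $\mu$ is a probability measure and $R\neq0$, then
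$$H^2\big(\mu,R/R(\mathcal Z)\big)\le2H^2(\mu,R).\tag{2.1}$$
Indeed, if $\vartheta\le\pi/2$ is the angle between the two root densities, the left side is $2(1-\cos\vartheta)\le2\sin^2\vartheta$.

### 2.1. Biased Sampling Models - The Debiased Distribution

Let $\omega_1,\dots,\omega_K:\mathcal Z\to[0,\infty)$ be measurable, where $\mathcal Z$ is the union of the sets $\{\omega_k>0\}$. Let $\mathcal P$ be the set of probability measures $Q$ on $\mathcal Z$ with $0<Q\omega_k<\infty$ for all $k$. For $Q\in\mathcal P$, put $dQ_k=\omega_k\,dQ/Q\omega_k$. The target is $P\in\mathcal P$, and we observe independent variables $Z_{k,i}\sim P_k$ for $i\le n_k$, with $n_k\ge1$. Nothing else is assumed.

Following [7, 2], consider the convex criterion
$$D_n(u)=\sum_{k,i}\log\Big(\sum_le^{u_l}\omega_l(Z_{k,i})\Big)-\sum_ln_lu_l,\qquad u\in\mathbb R^K.$$
It is bounded below by $\sum_{k,i}\log\omega_k(Z_{k,i})$, which is almost surely finite. We call $\hat u$ *admissible* if $D_n(\hat u)\le\inf D_n+1$, and define the probability measure
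$$\widetilde P_n=\sum_{k,i}\pi_{k,i}\,\delta_{Z_{k,i}},\qquad\pi_{k,i}\propto\Big(\sum_le^{\hat u_l}\omega_l(Z_{k,i})\Big)^{-1}.$$
An exact minimizer, when there is one, gives Vardi's estimator. Our upper bounds hold simultaneously for all admissible $\hat u$. Debiased ERM minimizes $\widetilde L_n(\theta)=\widetilde P_n\psi(\cdot,\theta)$.

### 2.2. Indistinguishable Targets - The Hellinger Benchmark

For $Q\in\mathcal P$, $s\ge0$ and a $P$-integrable function $f$, set
$$\mathcal H(Q)=\sum_kn_kH^2(P_k,Q_k),\qquad\mathcal B(s)=\{Q\in\mathcal P:\mathcal H(Q)\le s\},$$
$$I_s(f)=\{Qf:\ Q\in\mathcal B(s),\ Q|f|<\infty\}.$$
The $k$-th source of a mixture of $P$ and $Q$ is a mixture of $P_k$ and $Q_k$. Thus $\mathcal B(s)$ is star-shaped around $P$, and $I_s(f)$ is an interval containing $Pf$. Its statistical meaning comes from Le Cam's classical bound.

**Proposition 1.** *Suppose that $H^2(P_k,Q_k)\le1$ for all $k$. Then the two error probabilities of any test of $P$ against $Q$ sum to at least $\frac12e^{-2\mathcal H(Q)}$.*

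*Proof.* The Hellinger affinity of the two laws of the data is $\prod_k(1-H^2(P_k,Q_k)/2)^{n_k}\ge e^{-\mathcal H(Q)}$. The sum of the errors is at least half its square. ∎

In particular, for $s\le\min_kn_k$, no procedure separates $Pf$ from another value in $I_s(f)$ with error probabilities below $e^{-2s}/4$.

## 3. Instance Optimality of Debiased Risk Minimization

We first control the solution $\hat u$ in a metric that remains meaningful without overlap. We then derive the guarantees for the debiased risk, and finally examine their dependence on $K$.

### 3.1. Concentration of the Solution

Let $M=\sum_kn_kP_k$ and $u_k^*=\log(n_k/P\omega_k)$. Define
$$w=\Big(\sum_ke^{u_k^*}\omega_k\Big)^{-1}=\frac{dP}{dM},\qquad p_k=e^{u_k^*}\omega_kw.$$
Then $\sum_kp_k=1$ and $p_kM=n_kP_k$. As in [6], $p_k(z)$ can be read as the probability that an observation at $z$ came from source $k$. For $v\in\mathbb R^K$, let
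$$S_v=\sum_kp_ke^{v_k},\qquad y_k^v=\frac{e^{v_k}}{S_v},\qquad p_k^v=p_ky_k^v,\qquad h_v=\sum_k\Big(\sqrt{p_k^v}-\sqrt{p_k}\Big)^2.$$
Write $\Xi F=\sum_{k,i}F(Z_{k,i},k)$, with the same notation for functions of $z$ alone. With $\hat v=\hat u-u^*$, the weights $\pi_{k,i}$ are proportional to $(w/S_{\hat v})(Z_{k,i})$.

The vector $\hat v$ can be arbitrarily large. The fitted source probabilities are nevertheless accurate.

**Proposition 2.** *For all $t>0$, with probability at least $1-e^{-t}$,*
$$\Xi h_{\hat v}+Mh_{\hat v}\le C(K+t).$$

The proof, in Appendix A.3, exploits the fact that the sufficient statistic for $v$ is a vector of integer counts.

### 3.2. Generalization Ability of the Debiased Distribution

Let $\mathcal G$ be a countable class of measurable functions $\mathcal Z\to\mathbb R$. Let $\Delta_{\mathcal G}(m)$ be the largest number of distinct restrictions of $\mathcal G$ to $m$ points. We measure complexity by
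$$\mathfrak C(\mathcal G)=\log\mathbb E\,\Delta_{\mathcal G}(N),\qquad N\sim\mathrm{Poisson}(2n),$$
which we assume finite.

**Remark 1** (Complexity). We always have $\mathfrak C(\mathcal G)\le\log|\mathcal G|$. For a binary class of VC dimension $V\le n$, Sauer's lemma gives $\Delta_{\mathcal G}(m)\le x^{-V}(1+x)^m$ for all $x\in(0,1]$, so that $\mathfrak C\le V\log(2en/V)$. For a $[0,1]$-valued class of pseudo-dimension $V$, rounding down to multiples of $1/n$ changes every risk by at most $1/n$. The same bound, with $mn$ in place of $m$ and $x=n^{-2}$, then gives $\mathfrak C\le2V\log n+4$.

The weights may be unbounded, so we control truncated sums at all scales at once. Let $T(x)=\max\{-1,\min\{x,1\}\}$.

**Proposition 3.** *For all $t>0$, with probability at least $1-e^{-t}$, the following holds for all $g\in\mathcal G$ and $a>0$, where $X=gw/S_{\hat v}$:*
$$\Xi\,T(aX)\le M\,T(aX)+\tfrac12M\big[T(aX)^2\big]+C\big(K+\mathfrak C(\mathcal G)+t\big).$$

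The proof is in Appendix A.4. We can now establish the main result.

**Theorem 1.** *For all $t>0$, the following holds with probability at least $1-e^{-t}$. For every $g\in\mathcal G$ with $\widetilde P_ng\ge0$, there exists*
$$Q\in\mathcal B\big(C(K+\mathfrak C(\mathcal G)+t)\big)$$
*such that $g$ is $Q$-integrable and $Qg\ge0$. If $\widetilde P_ng>0$, one may take $Qg>0$.*

*Proof.* Write $v=\hat v$. By Propositions 2 and 3, there is $s=C(K+\mathfrak C(\mathcal G)+t)$ such that, with probability at least $1-e^{-t}$, we have $Mh_v\le s$ and
$$\Xi\,T(aX)\le M\,T(aX)+\tfrac12V(a)+s,\qquad V(a):=M\big[T(aX)^2\big],\tag{3.1}$$
for all $g$ and $a$. Work on this event, and fix $g$ with $\widetilde P_ng\ge0$, that is, $\Xi X\ge0$. We build a measure $R=\rho^2M+R_0$ close to $M$ with $RX\ge0$.

*Case 1: $g$ is positive somewhere.* Choose $z_0$ such that $X(z_0)>0$ and $X(z_0)\ge\max_{k,i}X(Z_{k,i})$. The function $V$ is continuous and nondecreasing, with $V(0^+)=0$. Let $a$ be the largest number in $(0,1/X(z_0)]$ with $V(a)\le4s$. Since $aX\le1$ at the observations, $\Xi\,T(aX)\ge a\,\Xi X\ge0$. Put
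$$\rho^2=\frac{1+\frac34T(aX)}{\max\{1,|aX|\}},\qquad R_0=2s\,\delta_{z_0}.$$
Then $\rho^2aX=T(aX)+\frac34T(aX)^2$ is bounded, and (3.1) yields
$$a\,RX\ge\tfrac14V(a)-s+2s\,aX(z_0)>0,$$
because either $V(a)=4s$ or $aX(z_0)=1$. Moreover $0<\rho^2\le2$. Treating $|aX|\le1$ and $|aX|>1$ separately gives $|1-\rho|\le|T(aX)|$, so $M[(1-\rho)^2]\le4s$.

*Case 2: $g\le0$ everywhere.* Then $g$ vanishes at all observations, and $\widetilde P_ng=0$. Letting $a\to\infty$ in (3.1) gives $M\{g<0\}\le2s$. Put $\rho=\mathbb I\{g=0\}$ and $R_0=(s/n)\sum_{k,i}\delta_{Z_{k,i}}$. Then $X=0$ holds $R$-almost everywhere.

In both cases $M[(1-\rho)^2]\le4s$ and $R_0(\mathcal Z)\le2s$. Define
$$dQ\propto(w/S_v)\,dR.$$
The right side has finite positive mass, since $wM=P$ and $S_v$ is bounded away from $0$. Thus $Qg$ is a positive multiple of $RX$. Next, $\omega_kw/S_v$ is proportional to $p_k^v$, and $0<Rp_k^v<\infty$. Hence $Q\in\mathcal P$ and $Q_k\propto p_k^vR$. Using (2.1) and the inequality $(\sqrt x-\sqrt{y+z})^2\le(\sqrt x-\sqrt y)^2+z$, we obtain
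$$\begin{aligned}\mathcal H(Q)&\le2\sum_kH^2(p_kM,\,p_k^vR)\le2\sum_kM\Big[\big(\sqrt{p_k}-\rho\sqrt{p_k^v}\big)^2\Big]+2R_0(\mathcal Z)\\&\le4Mh_v+4M[(1-\rho)^2]+4s\le24s.\qquad∎\end{aligned}$$

**Corollary 1.** *Let $f$ be $P$-integrable.*

*(i) For all $t>0$, with probability at least $1-e^{-t}$, we have $\widetilde P_nf\in I_{C(K+t)}(f)$.*

*(ii) Let $r>0$ and $t\ge\log8$. Suppose that samples of sizes $m_1,\dots,m_K$ allow one to test $P$ against each single $Q\in\mathcal P$ with $|Qf-Pf|>r$, with both error probabilities at most $e^{-t}$. The test may depend on $P$ and $Q$. If*
$$n_k\ge C(1+K/t)\max\{m_k,t\}\quad\text{for all }k,$$
*then $|\widetilde P_nf-Pf|\le r$ with probability at least $1-e^{-t}$.*

*Proof.* (i) Let $s$ be the radius in Theorem 1 for $\mathfrak C=\log2$, and let $b_-\le b_+$ be the endpoints of $I_s(f)$. Apply the theorem to $\{f-b_+,\ b_--f\}$, omitting infinite endpoints. Its strict part gives $b_-\le\widetilde P_nf\le b_+$. Its weak part shows that an endpoint equal to $\widetilde P_nf$ belongs to $I_s(f)$.

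(ii) Let $|Qf-Pf|>r$. Either $H^2(P_k,Q_k)>1$ for some $k$, or Proposition 1 gives $\sum_km_kH^2(P_k,Q_k)\ge(t-\log4)/2\ge t/6$. In both cases $\mathcal H(Q)\ge C(K+t)/6$. For $C$ large enough, (i) concludes. ∎

Applying Theorem 1 to the functions $\psi(\cdot,\theta^*)-\psi(\cdot,\theta)$ gives the guarantee for learning.

**Corollary 2.** *Let $\mathcal F=\{\psi(\cdot,\theta):\theta\in\Theta\}$ be a countable class of bounded losses, and fix $\theta^*\in\Theta$. With probability at least $1-e^{-t}$, for every minimizer $\tilde\theta_n$ of $\widetilde L_n$, there exists $Q\in\mathcal B(C(K+\mathfrak C(\mathcal F)+t))$ such that*
$$L_Q(\tilde\theta_n)\le L_Q(\theta^*).$$

**Remark 2** (Logarithm for VC classes). The factor $\log n$ in Remark 1 cannot be removed from Theorem 1, even without bias. Take $K=1$, $\omega_1\equiv1$, $P$ uniform on $m=\lceil2n/\log n\rceil$ points, and $\mathcal G=\{-\mathbb I_{\{j\}}:j\le m\}$. With probability tending to $1$, some point $j$ is unobserved. Any $Q$ with $Q\{j\}=0$ has $\mathcal H(Q)\ge n/m$.

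### 3.3. The Price of the Number of Sources

The term $K$ may be viewed as the cost of not knowing the normalizing constants. The next result, proved in Appendix A.5, shows that it is essentially unavoidable.

**Theorem 2.** *For every sufficiently large $K$, the following hold.*

*(i) There are a model with $K$ sources, a target $P$ and an indicator function $f$ such that, with probability at least $1/25$, $\widetilde P_nf\notin I_{cK}(f)$ for every admissible $\hat u$.*

*(ii) There are a model with $K$ sources and an indicator function $f$ with the following property. For every estimator of $Pf$, there is a target $P$ under which, with probability at least $1/3$, the estimator lies at distance at least $1/4$ from $I_{cK/\log K}(f)$.*

## 4. Illustrative Examples

Theorem 1 reduces the analysis of debiased ERM to a deterministic study of $\mathcal B(s)$. Suppose that, for some $n_{\rm eff}>0$,
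$$H^2(P,Q)\le\mathcal H(Q)/n_{\rm eff}\quad\text{for all }Q\in\mathcal P.\tag{4.1}$$
Expanding $dQ-dP$ in powers of $\sqrt{dQ}-\sqrt{dP}$ gives
$$|Qf-Pf|\le2\sqrt{\mathrm{Var}_Pf}\;H(P,Q)+\|f-Pf\|_\infty H^2(P,Q).$$
For $f$ valued in $[0,1]$, Corollary 1 thus yields the Bernstein-type bound
$$|\widetilde P_nf-Pf|\le C\sqrt{\frac{(K+t)\,\mathrm{Var}_Pf}{n_{\rm eff}}}+C\,\frac{K+t}{n_{\rm eff}}.$$
Now let the losses be valued in $[0,1]$, let $\theta^*$ minimize $L_P$, and put $s=K+\mathfrak C(\mathcal F)+t$. Corollary 2 bounds the excess risk by $C\sqrt{s/n_{\rm eff}}$. If the variance of each excess loss is at most $B$ times its mean, it gives the fast rate $C(B+1)s/n_{\rm eff}$.

**Example 1** (One unbiased sample). If $\omega_1\equiv1$, then (4.1) holds with $n_{\rm eff}=n_1$, whatever the other sources. This covers the length-biased samples of [2, Example 1], whose unbounded biasing functions fall outside the guarantees of [2]. It also covers sources supported on regions that the unbiased sample never visits, where Vardi's system has no solution.

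**Example 2** (Uniform overlap). As in [2], suppose that $\varepsilon\le\omega_k\le1$ on $A_k=\{\omega_k>0\}$, and that the graph joining $k$ and $l$ when $P(A_k\cap A_l)\ge\kappa$ is connected, with $K\ge2$. Then (4.1) holds with
$$n_{\rm eff}=\frac{\kappa\varepsilon\min_kn_k}{18K}.$$
To see this, let $\varphi,\chi$ be root densities of $P,Q$. Put $c_k=(Q\omega_k/P\omega_k)^{1/2}$ and $b_k=H(P_k,Q_k)/\sqrt\varepsilon$. Since $\int\omega_k(\chi-c_k\varphi)^2=Q\omega_k\cdot H^2(P_k,Q_k)$, we have $\|\chi-c_k\varphi\|_{L^2(A_k)}\le b_k$. Hence $|c_k-c_l|\sqrt\kappa\le b_k+b_l$ on each edge. Summing along a simple path gives $|c_k-c_1|\le2\sqrt{K/\kappa}\,\|b\|_2$. Therefore $\|\chi-c_1\varphi\|_{L^2}\le3\sqrt{K/\kappa}\,\|b\|_2$, and (2.1) concludes. No eigenvalue assumption is used, and all constants are polynomial.

**Example 3** (Decisions that need no overlap). Let $\omega_k=\mathbb I_{A_k}$, $m=\sum_k\omega_k$ and $|g|\le1$. Then $Qg=\sum_kQ(A_k)\,Q_k(g/m)$. If $P_k(g/m)<-2\sqrt{s/n_k}$ for all $k$, then $Qg<0$ throughout $\mathcal B(s)$. With $s=C(K+t)$, Theorem 1 gives $\widetilde P_ng<0$ with probability at least $1-e^{-t}$. Two rules can thus be ranked correctly even when the overlaps are too small for either risk to be estimated.

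## 5. Conclusion

We have shown that Vardi's weights attain the Hellinger modulus of continuity for every risk, in every biased sampling model and at every sample size, with an additive cost of order $K$ in the radius. Overlap conditions are needed only to describe how hard an instance is. The universal constants in our proofs are large and have not been optimized. We leave open whether another estimator attains the radius $K/\log K$ permitted by Theorem 2.

## Appendix A. Technical Proofs

Suprema over $v$ and over scale parameters concern continuous functions, and can be restricted to rational values.

### A.1. A Poisson Comparison

Let $\nu=\sum_kn_kP_k\otimes\delta_k$, a measure on $\mathcal Z\times\{1,\dots,K\}$. In a Poisson process with intensity $\lambda\nu$, the labels are conditionally independent given the locations, with law $p(z)$ at location $z$. The following refinement of the classical Poissonization inequality (see [16]) lets us use this independence.

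**Lemma 1.** *Let $\lambda>0$ and $\alpha=1-e^{-\lambda}$. The data can be coupled with a Poisson process $\Pi$ of intensity $\lambda\nu$ so that, for every bounded measurable $F$,*
$$\mathbb E\big[e^{\Pi F}\mid\Xi\big]\ge\exp\big(\alpha\,\Xi F+(\lambda-\alpha)\,\nu(e^F-1)\big).$$

*Proof.* For each observation $Z_{k,i}$, draw $N\sim\mathrm{Poisson}(\lambda)$ independently. If $N\ge1$, include this observation and $N-1$ fresh draws from $P_k$, all with label $k$. The union is Poisson with intensity $\lambda\nu$.

Put $f=e^{F(Z_{k,i},k)}$ and $\mu=P_ke^{F(\cdot,k)}$. This observation contributes the factor $1-\alpha+\alpha fG(\mu)$ to the conditional expectation, where
$$G(\mu)=\mathbb E[\mu^{N-1}\mid N\ge1]=\frac1{e^\lambda-1}\int_0^\lambda e^{\mu x}\,dx.$$
The function $G$ is log-convex, with $G(1)=1$ and $G'(1)=(\lambda-\alpha)/\alpha$. By the arithmetic-geometric mean inequality, the factor is at least $(fG(\mu))^\alpha\ge f^\alpha e^{(\lambda-\alpha)(\mu-1)}$. Multiplying over the observations concludes. ∎

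### A.2. Three Lemmas on Count Vectors

An *array* $q=(q_1,\dots,q_m)$ is a list of probability vectors on $\{1,\dots,K\}$. Draw independent labels from the $q_i$. Let $\mathbb P_q(x)$ be the probability that their count vector equals $x\in\mathbb Z^K$, and let $\Sigma_q$ be its covariance matrix. Write $d^2(p,q)=\sum_{i,k}(\sqrt{p_{ik}}-\sqrt{q_{ik}})^2$, and let $(e_k)$ be the canonical basis of $\mathbb R^K$.

The first lemma uses Fourier inversion, a standard tool for such distributions [4]. The second bounds a localized version of Shtarkov's sum [15].

**Lemma 2.** *With $\beta=4/(\pi e)$, we have $\mathbb P_q(x)\le\det(I+\beta\Sigma_q)^{-1/2}$.*

*Proof.* For a pair $j=\{k,l\}$, let $c_j=\sum_iq_{ik}q_{il}$ and $b_j=e_k-e_l$, and discard pairs with $c_j=0$. Then $\Sigma_q=\sum_jc_jb_jb_j^\top$. The characteristic function of the $i$-th summand has squared modulus $1-2\sum_{k<l}q_{ik}q_{il}(1-\cos(\xi_k-\xi_l))$. Hence, for $\xi$ uniform on $[-\pi,\pi]^K$,
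$$\mathbb P_q(x)\le\mathbb E\prod_jf_j,\qquad f_j=\exp\big(-c_j(1-\cos\langle b_j,\xi\rangle)\big).$$

By the Cauchy-Binet formula, $\det(I+\beta\Sigma_q)=\sum_Fw_F$, where $F$ ranges over sets of pairs and $w_F$ is the Gram determinant of $(\sqrt{\beta c_j}\,b_j)_{j\in F}$. It vanishes unless $F$ is a forest, and $w_F\le\prod_{j\in F}2\beta c_j$ by Hadamard's inequality. Let $\mu(F)\propto w_F$ be the associated probability and $\tau_j=\mu\{F\ni j\}>0$.

Along a forest, the variables $\langle b_j,\xi\rangle$ are independent and uniform modulo $2\pi$. Hölder's inequality and the bound $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ give
$$\mathbb E\prod_jf_j=\mathbb E\prod_F\Big(\prod_{j\in F}f_j^{1/\tau_j}\Big)^{\mu(F)}\le\prod_j\big(\mathbb Ef_j^{1/\tau_j}\big)^{\tau_j}\le\prod_j\Big(\frac{\pi\tau_j}{8c_j}\Big)^{\tau_j/2}.$$
By subadditivity, the entropy of $\mu$ is at most $\sum_j\tau_j\log(e/\tau_j)$. Therefore
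$$\log\det(I+\beta\Sigma_q)=\sum_F\mu(F)\log\frac{w_F}{\mu(F)}\le\sum_j\tau_j\log\frac{2e\beta c_j}{\tau_j}.$$
As $2e\beta=8/\pi$, the claim follows. ∎

**Lemma 3.** *Fix an array $p$. For each $x$ in a subset of $\mathbb Z^K$, let $q^x$ be an array with $\sum_iq^x_i=x$. Then*
$$\sum_x\mathbb P_{q^x}(x)\,e^{-d^2(q^x,p)/8}\le C^K.$$

*Proof.* Fix $x$. Write $q=q^x$, $r_{ik}=\sqrt{q_{ik}}-\sqrt{p_{ik}}$, $d^2=\|r\|_2^2$ and $\Gamma=I+\beta\Sigma_p/2$. Since $p_{ik}\le2q_{ik}+2r_{ik}^2$,
$$\Sigma_p\preceq\sum_{i,k}p_{ik}(e_k-q_i)(e_k-q_i)^\top\preceq2\Sigma_q+2E,$$
where $E\succeq0$ has trace at most $2d^2$. As $2\beta<1$, the arithmetic-geometric mean inequality gives $\det\Gamma\le\det(I+\beta\Sigma_q)(1+d^2/K)^K$. By Lemma 2,
$$\mathbb P_q(x)\le C^K(\det\Gamma)^{-1/2}e^{d^2/24}.\tag{A.1}$$

Next let $\bar x=\sum_ip_i$, and let $A$ be the matrix with columns $\sqrt{p_{ik}}(e_k-p_i)$, so that $AA^\top=\Sigma_p$. Then
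$$x-\bar x=\sum_{i,k}(q_{ik}-p_{ik})(e_k-p_i)=2Ar+\sum_{i,k}r_{ik}^2(e_k-p_i).$$
Let $x'\in\mathbb Z^K$ be a coordinatewise rounding of $\bar x+2Ar$. We have $\|x-x'\|_1\le2d^2+K/2$. Since $A^\top\Gamma^{-1}A\preceq(2/\beta)I$, every $y$ in the unit cube $U(x')$ centered at $x'$ satisfies $(y-\bar x)^\top\Gamma^{-1}(y-\bar x)\le35d^2+2K$. Consequently
$$e^{-d^2/12}\le C^Ke^{-\|x-x'\|_1/48}\int_{U(x')}e^{-(y-\bar x)^\top\Gamma^{-1}(y-\bar x)/840}\,dy.$$
The sum of the right side over all pairs $(x,x')$ of lattice points is at most $C^K(\det\Gamma)^{1/2}$. Together with (A.1), this proves the lemma. ∎

For an array $p$, let $p^v$ be the array with $p^v_{ik}\propto p_{ik}e^{v_k}$. The next lemma records standard properties of the extended maximum likelihood estimator.

**Lemma 4.** *If $\mathbb P_p(x)>0$, there is an array $q^x$ with $\sum_iq_i^x=x$ and $\mathbb P_{q^x}(x)=\sup_v\mathbb P_{p^v}(x)$, such that for all $v$,*
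$$\Lambda_v(x):=\log\frac{\mathbb P_{q^x}(x)}{\mathbb P_{p^v}(x)}\ge d^2(q^x,p^v).$$

*Proof.* We have $\mathbb P_{p^v}(x)=\mathbb P_p(x)e^{\langle v,x\rangle}/\prod_i\sum_kp_{ik}e^{v_k}$. Take a maximizing sequence $v_j$ such that $p^{v_j}$ converges to an array $q$. By continuity, $\mathbb P_{q^v}(x)\le\mathbb P_q(x)$ for all $v$. Differentiating at $v=0$ gives $\sum_iq_i=x$. It follows that
$$\log\frac{\mathbb P_{p^{v_j}}(x)}{\mathbb P_{p^v}(x)}=\sum_{i,k:\,q_{ik}>0}q_{ik}\log\frac{p^{v_j}_{ik}}{p^v_{ik}}.$$
The right side tends to $\sum_i\mathrm{KL}(q_i\|p_i^v)\ge d^2(q,p^v)$. ∎

Applying Lemma 3 with $p^v$ in place of $p$, we obtain for every $v$
$$\sum_x\mathbb P_{p^v}(x)\,e^{\Lambda_v(x)/2}=\sum_x\mathbb P_{q^x}(x)\,e^{-\Lambda_v(x)/2}\le C^K.\tag{A.2}$$

### A.3. Proof of Proposition 2

Let $\Pi$ be a Poisson process with intensity $\lambda\nu$, and view $y^v$ as a function of $(z,k)$. The constants in the first two steps do not depend on $\lambda$.

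*Step 1: the likelihood.* Condition on the locations $z_i$ of $\Pi$, and consider the array $(p(z_i))_i$. If $x$ is the count vector of the labels, then $\Pi\log y^v=\Lambda_0(x)-\Lambda_v(x)$. By Lemma 4 and the triangle inequality, $\Pi h_v\le2\Lambda_0(x)+2\Lambda_v(x)$. Thus $\Pi\log y^v+\frac12\Pi h_v\le2\Lambda_0(x)$, and (A.2) gives
$$\mathbb E\sup_v\exp\big(\tfrac14\Pi\log y^v+\tfrac18\Pi h_v\big)\le C^K.\tag{A.3}$$

*Step 2: from the sample to the population.* Let $\Pi'$ be an independent copy of $\Pi$. Condition on the locations $z_i$ of $\Pi+\Pi'$, and let $p$ now be the corresponding array. Each point belongs to $\Pi$ or $\Pi'$ according to an independent fair coin. For an array $q$, set
$$a_i(q)=\|\sqrt{q_i}-\sqrt{p_i}\|_2^2\in[0,2],\qquad G(q)=\tfrac18\sum_{i\in\Pi'}a_i(q)-\sum_{i\in\Pi}a_i(q).$$
On $[0,2]$ we have $e^{a/4}+e^{-7a/8}\le2$, by convexity and inspection of the endpoints. Hence $\mathbb Ee^{G(q)}\le e^{-d^2(q,p)/8}$.

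Fix $v$. By (A.2) and Markov's inequality, the set $\mathcal X_v=\{x:\Lambda_v(x)\le CK\}$ has $\mathbb P_{p^v}$-probability at least $1/2$. Therefore $\sum_{x\in\mathcal X_v}\mathbb P_{q^x}(x)\ge1/2$. For $x\in\mathcal X_v$ we have $d^2(q^x,p^v)\le CK$, and the triangle inequality gives
$$G(q^x)\ge\tfrac1{16}\Pi'h_v-2\Pi h_v-2CK.$$
It follows that
$$\sup_v\exp\big(\tfrac1{16}\Pi'h_v-2\Pi h_v\big)\le2e^{2CK}\sum_x\mathbb P_{q^x}(x)\,e^{G(q^x)}.$$
By Lemma 3, the right side has expectation at most $C^K$. Integrating out $\Pi'$ by Jensen's inequality,
$$\mathbb E\sup_v\exp\big(\tfrac\lambda{16}Mh_v-2\Pi h_v\big)\le C^K.\tag{A.4}$$

*Step 3: fixed sample sizes.* Let $F_v=\frac18\log y^v+\frac1{32}h_v$. Raising the suprema in (A.3) and (A.4) to the powers $1/2$ and $1/64$, Hölder's inequality gives
$$\mathbb E\sup_v\exp\big(\Pi F_v+\tfrac\lambda{1024}Mh_v\big)\le C^K.$$

For $\vartheta\in[0,1]$ and $y>0$, the quantity $R_\vartheta=1+\vartheta(y-1)-y^\vartheta$ is nonnegative, and $R_\vartheta+R_{1-\vartheta}\le(1-\sqrt y)^2$. Thus $y^{1/8}-1\ge(y-1)/8-(1-\sqrt y)^2$. Since $\sum_kp_k(y_k^v-1)=0$, we get $\nu(e^{F_v}-1)\ge-Mh_v$.

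Take $\lambda=1/1024$, and note that $\lambda-\alpha\le\lambda^2/2$. Lemma 1 yields
$$\mathbb E\sup_v\exp\big(\tfrac\alpha8\,\Xi\log y^v+\tfrac\alpha{32}\,\Xi h_v+\tfrac{\lambda^2}2Mh_v\big)\le C^K.$$
For admissible $\hat u$, we have $\Xi\log y^{\hat v}=D_n(u^*)-D_n(\hat u)\ge-1$. Markov's inequality concludes. ∎

### A.4. Proof of Proposition 3

The idea is to replace the weight $1/S_v$, which couples all sources, with one free scale per source. The error is controlled by $h_v$, and each scale is handled by the following bound on an offset Rademacher process, in the sense of [12].

**Lemma 5.** *Let $x_1,\dots,x_m\in\mathbb R$, let $\sigma_i$ be independent uniform signs, $r\in\{1,2\}$ and $\eta>0$. Set*
$$W=\sup_{a>0}\sum_i\big[\sigma_iT(ax_i)^r-\eta\,T(ax_i)^2\big]\ge0.$$
*Then $\mathbb Ee^{\vartheta W}\le2$ for some $\vartheta>0$ depending only on $\eta$.*

*Proof.* Discard the zeros, and order the points by decreasing $|x_i|$. Let $a_0=0$ and, for $1\le j\le m$, choose $a_j$ such that $\sum_iT(a_jx_i)^2=j$. The process is constant for $a\ge a_m$.

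For $a\in(a_{j-1},a_j]$, the ratios $T(ax_i)^r/T(a_jx_i)^r$ lie in $[0,1]$ and are nonincreasing in $i$. By Abel summation, the process at $a$ is at most
$$\max_{0\le l\le m}\sum_{i\le l}\sigma_iT(a_jx_i)^r-\eta(j-1).$$
The squared coefficients sum to at most $j$. The exponential maximal inequality therefore gives, for $u>0$,
$$\mathbb P\{W>u\}\le\sum_{j\ge1}\exp\big(-\eta u-\eta^2(j-1)+\eta^2j/2\big)\le C_\eta e^{-\eta u}.$$
The claim follows by integration. ∎

*Step 1: the decoupled process.* Let $\gamma=1/18$. For $g\in\mathcal G$ and $\mathbf a\in(0,\infty)^K$, define
$$\phi(z,k)=T\big(a_kg(z)w(z)\big),\qquad A=\sum_kp_k\,\phi(\cdot,k),\qquad B=\sum_kp_k\,\phi(\cdot,k)^2.$$
Let $\Pi,\Pi'$ be independent Poisson processes with intensity $\nu$, and $\alpha=1-1/e$. Apply Lemma 1 with $\lambda=1$, using $e^F-1\ge F$. Then apply Jensen's inequality to $\Pi'$ and to the labels of $\Pi$. For $\vartheta>0$, this gives
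$$\begin{aligned}&\mathbb E\sup_{g,\mathbf a}\exp\Big(\vartheta\alpha\big[\Xi(A+2\gamma B)-M(A+4\gamma B)\big]\Big)\\&\quad\le\mathbb E\sup_{g,\mathbf a}\exp\Big(\vartheta\big[(\Pi-M)(A+2\gamma B)-2\alpha\gamma MB\big]\Big)\\&\quad\le\mathbb E\sup_{g,\mathbf a}\exp\Big(\vartheta\big[(\Pi-\Pi')\big(\phi+(2+\alpha)\gamma\phi^2\big)-\alpha\gamma(\Pi+\Pi')\phi^2\big]\Big).\end{aligned}$$

Condition on the labelled points of $\Pi+\Pi'$, whose number $N$ is Poisson with mean $2n$. They carry independent uniform signs in $\Pi-\Pi'$, and $g$ has at most $\Delta_{\mathcal G}(N)$ restrictions to them. For each restriction, the supremum over $\mathbf a$ of the last bracket is a sum of $K$ independent terms, one per label.

As $(2+\alpha)\gamma\le1$, each term is at most the sum of the two variables of Lemma 5 with $r=1,2$ and $\eta=\alpha\gamma/2$. By the Cauchy-Schwarz inequality, its exponential moment is at most $2$ for a universal $\vartheta$. The whole expectation is thus at most $2^Ke^{\mathfrak C(\mathcal G)}$. Hence, with probability at least $1-e^{-t}/2$, for all $g$ and $\mathbf a$,
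$$\Xi(A+2\gamma B)\le M(A+4\gamma B)+Cs,\qquad s:=K+\mathfrak C(\mathcal G)+t.\tag{A.5}$$

*Step 2: the decoupling error.* Fix $a>0$ and $v$, and let $X=gw/S_v$. Choose $a_k=ae^{-v_k}$, so that $\phi(\cdot,k)=T(aX/y_k^v)$. Write $\tau=T(aX)$ and $\eta_k=|1-\sqrt{y_k^v}|$, and note that $\sum_kp_k\eta_k^2=h_v$.

For $b>0$ we have $|T(bx)-T(x)|\le\min\{1,\,|b-1|\,|T(x)|\}$. Also $|1/y_k^v-1|\le6\eta_k$ when $\eta_k\le1/2$. Treating $\eta_k\le1/2$ and $\eta_k>1/2$ separately, we get
$$|\phi(\cdot,k)-\tau|\le\min\big\{6\eta_k,\ 6\eta_k|\tau|+4\eta_k^2\big\}.$$
Averaging with weights $p_k$ yields
$$|A-\tau|\le\gamma\tau^2+Ch_v,\qquad B\le2\tau^2+72h_v,\qquad\tau^2\le2B+72h_v.$$

Take $v=\hat v$. By (A.5) and Proposition 2, with probability at least $1-e^{-t}$,
$$\Xi\tau\le\Xi(A+2\gamma B)+Cs\le M(A+4\gamma B)+Cs\le M\tau+9\gamma M\tau^2+Cs.$$
Since $9\gamma=1/2$, this is the claim. ∎

### A.5. Proof of Theorem 2

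*Part (i).* The construction is of Neyman-Scott type. Let $J=K-1$, $\mathcal Z=\{1,\dots,J\}\times\{0,1\}$, $P$ uniform and $f(j,y)=y$, so that $Pf=1/2$. Source $0$ has $\omega_0\equiv1$ and $n_0=\lfloor J/100\rfloor$. Source $j\ge1$ has $n_j=1$, with $\omega_j(j,1)=1$, $\omega_j(j,0)=1/9$, and $\omega_j=0$ outside the block $\{j\}\times\{0,1\}$.

Apply Lemma 4 to the pooled observations $z_i$ and to $x=(n_0,\dots,n_J)$, and write $q=q^x$. For admissible $\hat u$,
$$d^2(q,p^{\hat v})\le D_n(\hat u)-\inf D_n\le1,$$
so $\sum_i|p_0^{\hat v}(z_i)-q_{i0}|\le2\sqrt{n_0}+1$. The debiasing weights are proportional to $p_0^{\hat v}(z_i)$. Thus
$$\widetilde P_nf=F+O(n_0^{-1/2}),\qquad F:=\frac1{n_0}\sum_iq_{i0}f(z_i)\in[0,1].$$

Consider a block containing exactly one observation of source $0$, hence two observations in all. The row and column sums of $q$ show that their two values $q_{i0}$ sum to $1$.

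- With probability $0.45$, both have $y=1$, and the block contributes $1$ to $n_0F$.
- With probability $0.5$, their values of $y$ differ. For every $v$, the odds $p_0^v/p_j^v$ at $y=0$ are $9$ times those at $y=1$. In the limit, the contribution $r$ solves $9r^2=(1-r)^2$, so $r=1/4$.

The expected number of such blocks is $n_0(1-1/J)^{n_0-1}\ge0.99\,n_0$. Hence $\mathbb EF\ge0.99\times0.575>0.569$, and $\mathbb P\{F>0.55\}\ge0.019/0.45>1/25$. On this event, $\widetilde P_nf\ge0.54$ for large $K$. Finally, $Qf\ge0.54$ implies $\mathcal H(Q)\ge n_0(0.04)^2>cK$.

*Part (ii).* We construct two priors under which the data have nearly the same law. Let $L=\lceil72\log(10K)\rceil$ and $J=\lfloor(K-1)/L\rfloor$. Let $\mathcal Z$ be the vertex set of $J$ internally disjoint paths of $L$ edges, oriented from a vertex $o_-$ to a vertex $o_+$. Set $f=\mathbb I_{\{o_+\}}$.

For a small $\zeta>0$, let $\varrho=\zeta$ on $\{o_-,o_+\}$ and $\varrho=1$ elsewhere. Each edge is a source with one observation, whose biasing function is $\varrho$ on its two endpoints and $0$ elsewhere. The other $K-JL\ge1$ sources have $J$ observations each, and biasing function $\omega_0=\mathbb I_{\mathcal Z\setminus\{o_+\}}$. If $P\propto e^\varphi/\varrho$, an edge returns its head with log-odds equal to the increment of $\varphi$ along it.

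Mark the edges independently with probability $1/3$, and condition on each path having at least $L/4$ marks. By Hoeffding's inequality, this event has probability at least $1-Je^{-L/72}\ge9/10$. Set $\varphi(o_-)=0$ and $\varphi(o_+)=\Delta$. Give unmarked edges the increment $-\log3$, and share the remainder equally among the marked edges of each path. The prior $\pi_+$ is the law of $P\propto e^{\varphi}/\varrho$, and $\pi_-$ is the law of $P\propto e^{-\varphi}/\varrho$.

Take $\Delta$ large, and then $\zeta$ small. Under $\pi_+$, a marked edge returns its head with probability close to $1$, and an unmarked edge with probability $1/4$. Note that $\frac13+\frac23\cdot\frac14=\frac12$. Under $\pi_-$, heads and tails are exchanged. Under either prior, the law of the data is therefore within $1/10+o(1)$, in total variation, of a common law: edges return independent fair outcomes, and all other observations equal $o_-$.

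Fix $\Delta$ and $\zeta$ so that the two laws of the data are within $1/4$, marked edges return their likelier endpoint with probability at least $0.999$, and $P_0\{o_-\}\ge0.999$. For any estimator, either it is at most $1/2$ with probability at least $3/8$ under $\pi_+$, or it exceeds $1/2$ with probability at least $3/8$ under $\pi_-$.

It remains to locate $I_s(f)$ for $s=10^{-6}J\ge cK/\log K$. Let $Q\in\mathcal B(s)$. On some path, every edge law under $Q$ is within $10^{-3}$ in total variation of the one under $P$. Likewise $Q_0$ is within $10^{-3}$ of $P_0$, so that $1-Qf\le2Q\{o_-\}$.

If $P$ is in the support of $\pi_+$, the odds under $Q$ along this path are at least $499$ on marked edges and at least $0.33$ on the others. Hence
$$Q\{o_+\}\ge499^{L/4}\,0.33^{3L/4}\,Q\{o_-\}\ge2^LQ\{o_-\},$$
and $Qf\ge3/4$. If $P$ is in the support of $\pi_-$, the same argument gives $Q\{o_-\}\ge2^LQ\{o_+\}$, and $Qf\le1/4$. Thus $I_s(f)\subset[3/4,1]$ in the first case and $I_s(f)\subset[0,1/4]$ in the second. Some $P$ in one of the two supports therefore has the required property. ∎

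## References

[1] H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

[2] S. Clémençon and P. Laforgue. Statistical learning from biased training samples. *Electron. J. Stat.*, 16, 2022. arXiv:1906.12304.

[3] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.

[4] I. Diakonikolas, D. Kane and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*, 2016.

[5] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19, 1991.

[6] C. Geyer. Estimating normalizing constants and reweighting mixtures in Markov chain Monte Carlo. Technical report, University of Minnesota, 1994.

[7] R. Gill, Y. Vardi and J. Wellner. Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.*, 16, 1988.

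[8] M. Harding, V. Singh and K. Kandasamy. Learning from biased and costly data sources: minimax-optimal data collection under a budget. arXiv:2602.17894, 2026.

[9] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 37, 2009.

[10] J. Kleinberg, A. Saberi, X. Tan and G. Velegkas. Learning distributions from multiple data providers. arXiv:2607.24732, 2026.

[11] X. S. Li, B. Van Koten, A. Dinner and E. Thiede. Understanding the sources of error in MBAR through asymptotic analysis. *J. Chem. Phys.*, 158, 2023.

[12] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[13] W. Mou, P. Ding, M. Wainwright and P. Bartlett. Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.

[14] M. Shirts and J. Chodera. Statistically optimal analysis of samples from multiple equilibrium states. *J. Chem. Phys.*, 129, 2008.

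[15] Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 23, 1987.

[16] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] Y. Vardi. Empirical distributions in selection bias models. *Ann. Statist.*, 13, 1985.
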